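# The Cost of Turning in Reinforcement Learning with Relocatable Action Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Relocatable action models let a learner share experience among states of the same type. Their original guarantee grows with the number of outcomes, and hence with the resolution at which a robot's motion is described. We determine how far this dependence can be removed for a robot that moves by random rigid motions over a known polygonal floor with known rewards. The outcome distributions are arbitrary, with finite supports of any size.

Suppose there are $k\ge17$ types, $m\ge2$ actions and $q$ headings, and that the horizon $H=1/(1-\gamma)$ is at least $km$. For $\epsilon\le1/16$ and failure probability below $1/7$, the minimax sample complexity of exploration is
$$km\cdot\min\{kmq,H\}\cdot H^3/\epsilon^2,$$
up to logarithmic factors that involve neither the number of states nor the number of outcomes. The horizon exponent is therefore three for a robot that only translates and four for one that turns freely. The lower bound holds on a floor of parallel stripes. The upper bound uses a variant of RAM-Rmax with exact planning.

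## Introduction

The first polynomial guarantees for exploration charged the learner for every state (Brafman & Tennenholtz 2002; Kakade 2003). Leffler, Littman, & Edmunds (2007) removed this charge using the relocatable action model (RAM) representation of Sherstov & Stone (2005). With $k$ types, $m$ actions and $l$ outcomes, their RAM-Rmax algorithm is near optimal on all but $\tilde O(kmlH^6/\epsilon^3)$ steps. They also reported that refining the discretization in a robot task did not slow its exploration. Their theorem does not explain this observation, because a finer description of motion has more outcomes.

Later work controls the number of outcomes through other assumptions. Brunskill *et al.* (2008) treat typed Gaussian offsets, with a bound that deteriorates as the smallest variance shrinks. Alharbi, Roozbehani, & Dahleh (2024) study additive noise that is independent of states and actions. Pla *et al.* (2026) show that $\tilde O(H^3/\epsilon^2)$ oracle samples of one exogenous noise source suffice when the rest of the model is known. These last two results concern finite state spaces. For general dynamics driven by observed noise, Wan *et al.* (2024) show that regret must grow with the effective dimension of the noise.

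This paper assumes only the geometry of the robot task: outcomes are rigid motions, and types are polygonal patches of floor. We find that the optimal resolution-free bound depends on whether the robot turns. Under the conditions in the abstract, and up to logarithms, it is as follows.

| Motion | Minimax sample complexity |
|---|---|
| translations only | $(km)^2H^3/\epsilon^2$ |
| $q$ headings | $km\min\{kmq,H\}H^3/\epsilon^2$ |
| arbitrary rotations | $kmH^4/\epsilon^2$ |

The factor $l$ can thus be eliminated, at a price. For translations, the dependence on $km$ becomes quadratic. With free rotation, the rate $H^3/\epsilon^2$ familiar from finite MDPs (Lattimore & Hutter 2012) is unattainable, even with two actions and seventeen stripes. We define the model, prove the lower bound, and then give the matching algorithm.

## Background

In a RAM, a known function $\kappa$ assigns each state one of $k$ types. Taking action $a$ in state $s$ uses the *pair* $z=(\kappa(s),a)$. The agent receives a known reward $r_z\in[0,1]$, an outcome $o$ is drawn from an unknown distribution $p_z$, and the state becomes $\eta(s,o)$ for a known function $\eta$. We write $K=km$ and $H=1/(1-\gamma)$, where $1/2\le\gamma<1$ is the discount factor.

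The learner follows a single trajectory. Step $t$ is an *$\epsilon$-mistake* if the learner's expected discounted return from $t$ onward, given the history, is below $V^*(s_t)-\epsilon$. The *sample complexity of exploration* is a bound on the number of such steps that holds with probability at least $1-\delta$ (Kakade 2003).

### Planar RAMs

A state of a *planar RAM* is a pose $s=(x,u)$, where $x\in\mathbb C$ is the position and the unit complex number $u$ is the heading. An outcome $o=(x',u')$ is a rigid motion in the robot's own frame:
$$\eta(s,o)=so=(x+ux',\,uu').$$
This is a group product, so each outcome can be recovered from consecutive states. Each $p_z$ has finite support, with no bound on its size.

The model has *$q$ headings* if every rotation $u'$ is a $q$th root of unity. Thus $q=1$ means translations only, as in a grid world. We write $q=\infty$ when rotations are unrestricted.

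The floor is *cut by $B$ lines* if $\kappa(x,u)$ is determined by the signs ($-$, $0$ or $+$) of $B\ge1$ nonconstant real affine functions of the position $x$.

## Hard Environments and Analysis

Let $\varphi$ be Euler's totient function, with $\varphi(\infty)=\infty$.

**Theorem 1** *Let $k\ge17$, $m\ge2$, $K\le H$, $0<\epsilon\le H/512$ and $1\le q\le\infty$. For every learner, possibly randomized, there is a planar RAM with $k$ types, $m$ actions and $q$ headings, on a floor of $k$ parallel stripes, in which the learner makes*
$$\Omega\big(K\min\{K\varphi(q),H\}\,H^3/\epsilon^2\big)$$
*$\epsilon$-mistakes with probability at least $1/7$.*

The robot runs laps. In each lap it writes $L$ symbols, chosen among $2L$, into the low-order digits of its position. It then draws a symbol from an unknown distribution and can win a prize only if it wrote that symbol. Turning enlarges $L$, because one action writes different symbols at different headings.

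Storing data in the digits of a moving point goes back at least to Moore (1990). The statistical argument is a form of Assouad's (1983) method. Delaying a decision so that it causes many mistakes is a device of Lattimore & Hutter (2012).

**Parameters.** If $q=\infty$, replace it by a prime larger than $H$. Let $\omega=e^{2\pi\sqrt{-1}/q}$ and set
$$k_0=\Big\lfloor\frac{k-10}7\Big\rfloor,\qquad m_0=\Big\lfloor\frac m2\Big\rfloor,\qquad q_0=\min\Big\{\Big\lceil\frac{\varphi(q)}6\Big\rceil,\Big\lfloor\frac HK\Big\rfloor\Big\},$$
$$L=k_0m_0q_0,\qquad K_0=k_0(m-1),\qquad n_0=\lceil H\rceil,\qquad \rho=512\epsilon/H\le1.$$
Then $K_0=\Omega(K)$, $L=\Omega(\min\{K\varphi(q),H\})$, $L\le H/14$ and $H\ge34$. The numbers $1,\omega,\dots,\omega^{q_0-1}$ have real parts at least $1/2$. They are linearly independent over $\mathbb Q$, because $\omega$ has degree $\varphi(q)\ge q_0$.

**Symbols and Tags.** Choose complex numbers $w_{g,a}$ for $1\le g\le k_0$ and $1\le a\le2m_0$. Also choose $K_0$ real *tags* $\tau_z$. All of these have modulus at most $1/(10H^2)$. The $2L$ *symbols* are the real numbers
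$$\mathrm{Re}(\omega^jw_{g,a}),\qquad 0\le j<q_0.$$
Every nontrivial rational combination of symbols and tags is a nonzero real-linear function of the $w_{g,a}$ and $\tau_z$. There are countably many such combinations, so we may take the symbols and tags to be linearly independent over $\mathbb Q$.

For each $(g,j)$, divide its $2m_0$ symbols into $m_0$ couples. There are $L$ couples in all. We call the members of the $i$th couple $y_{i,+1}$ and $y_{i,-1}$.

Finally, choose $\zeta>0$ so that $H\gamma^{1/(4\zeta)}\le\epsilon$. We also require $\zeta$ to be smaller than the modulus of every nonzero signed sum of at most $2L+4$ symbols and tags, with repetition allowed.

**The Floor.** The types are vertical stripes $c\le\mathrm{Re}\,x<c+1$, with the outer two extended to infinity. The vertical coordinate plays no role. We write the horizontal coordinate as a *nominal position* plus a small *register*.

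The register starts each lap in $[0,\zeta)$ and changes by at most $2L+4\le H$ symbols and tags. Its modulus therefore stays below $1/(4H)$. To *send* the robot somewhere is to apply the translation that moves its nominal position there. Unless stated otherwise, all actions in a stripe behave alike and the robot faces right.

**Blocks.** Write block $g$ consists of three adjacent stripes, called *exit*, *sweep* and *rewind*. In local coordinates they are $[-1,0)$, $[0,1)$ and $[1,2)$. Put
$$D=\Big(\sum_{j<q_0}\mathrm{Re}\,\omega^j\Big)^{-1},\qquad\Delta=\frac1{2m_0q_0}.$$
The robot enters at nominal position $(m_0-\frac12)\Delta$.

- In the sweep stripe, action $a\le2m_0$ has outcome $(D+w_{g,a},\omega)$. At heading $\omega^j$ this advances the nominal position by $D\,\mathrm{Re}\,\omega^j$ and adds the symbol $\mathrm{Re}(\omega^jw_{g,a})$ to the register. If $m$ is odd, the last action copies the first.
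- In the rewind stripe, the outcome is the rigid motion that moves a robot with heading $\omega^{q_0}$ left by $1+\Delta$ and turns it to face right.
- The exit stripe sends the robot to the next part of the lap.

A sweep of $q_0$ steps advances the nominal position by exactly $1$, and each step advances it by at least $1/(2q_0)$. Consider a sweep that starts in $[\Delta/2,\,1/(2q_0)-\Delta/2]$. It stays in $[\Delta/2,\,1-\Delta/2]$ until its last step, which lands in $[1+\Delta/2,\,3/2]$. After the rewind, the robot is $\Delta$ to the left of where it started.

Hence the robot makes exactly $m_0$ sweeps and arrives at $-\Delta/2$. Since $\Delta/2\ge1/(4H)$, the register never changes which stripe it is in. The block takes $m_0(q_0+1)+1\le3m_0q_0$ steps. For each $j$, the agent adds $m_0$ symbols of its choice from the group $(g,j)$, with repetition allowed.

Erase block $g$ is identical, with $-w_{g,a}$ in place of $w_{g,a}$.

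**A Lap.** The robot starts at the left edge of the *ticket* stripe. The lap has eight parts.

1. The ticket stripe picks one of the $K_0$ tags $\tau_z$ uniformly at random and adds it to the register. It sends the robot to distance $1/(2n_0)$ from the left edge of the *wait* stripe.
2. The wait stripe moves the robot right by $1/n_0$ per step. After exactly $n_0$ steps it reaches an adjacent relay stripe, which sends it on.
3. The robot passes through the $k_0$ write blocks.
4. It reaches the middle of the first of $k_0$ *draw* stripes. There, action $1$ sends it to the middle of the next draw stripe, or from the last one to part 8. The other actions give $K_0$ pairs, which index the tags. Pair $z'$ draws $(i,b)\in\{1,\dots,L\}\times\{\pm1\}$ with probability
$$\frac{1+\rho\,\sigma_{z',i}\,b}{2L},\qquad\sigma_{z',i}\in\{\pm1\}.$$
It adds $-\tau_{z'}-y_{i,b}+y_{i,-b}$ to the register and sends the robot to part 5.
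5. The robot passes through the $k_0$ erase blocks.
6. It is sent to the left edge of a first *gate* stripe, whose left neighbor is a *reject* stripe. The first gate sends it to distance $\zeta$ before the right edge of a second gate, whose right neighbor is another reject stripe. Both reject stripes send it to part 8.
7. The second gate sends it to the *prize* stripe. This is built like the wait stripe and pays reward $1$ on each of its $n_0$ steps. Its relay stripe sends the robot to part 8. All other rewards are zero.
8. The robot arrives at the middle of the *return* stripe, which lies just left of the ticket stripe and moves it right by $\zeta$ per step. After at least $1/(4\zeta)$ steps it enters the ticket stripe at an offset in $[0,\zeta)$. That offset is the next lap's initial register.

This uses $7k_0+10\le k$ stripes. Every lap ends, whatever the agent does. The learner may be told everything except the signs $\sigma$.

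In a lap with ticket $z$, define
$$\hat\sigma_i=\mathbf 1\{y_{i,+1}\text{ is written}\}-\mathbf 1\{y_{i,-1}\text{ is written}\},\qquad X=\frac1L\sum_{i=1}^L\sigma_{z,i}\hat\sigma_i.$$

**Lemma 1** *A step in the wait stripe is an $\epsilon$-mistake whenever $\bar X=\mathbb E[X\mid\sigma,\text{history}]\le1/2$.*

*Proof.* The robot passes both gates exactly when its register lies in $[0,\zeta)$. By the choice of $\zeta$, this happens exactly when the total change to the register is zero. By linear independence, every tag and symbol must then have total coefficient zero.

Winning therefore requires drawing with the ticket's pair $z$. It also requires that the drawn symbol $y_{i,b}$ was written, since otherwise its coefficient is negative and erasing cannot raise it. At most $L$ distinct symbols are written. Summing their probabilities shows that the learner wins the lap with conditional probability at most $(1+\rho\bar X)/2$.

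An agent that knows $\sigma$ can write $y_{i,\sigma_{z,i}}$ for every $i$. It draws a written symbol with probability $(1+\rho)/2$. The draw then replaces that symbol by its partner, leaving $m_0$ symbols in each group $(g,j)$. The agent erases them and wins.

Given the ticket, every win takes the same number of steps. From a wait step to the prize, this number is at most $n_0+1+3L+k_0+3L+2\le2H$. So a win has a fixed discounted value
$$G\ge\gamma^{2H}\cdot H(1-\gamma^{n_0})\ge\frac1{16}\cdot\frac H2.$$
Later laps are together worth at most $H\gamma^{1/(4\zeta)}\le\epsilon$. The learner thus falls short of $V^*$ by at least
$$\frac{G\rho(1-\bar X)}2-\epsilon\ \ge\ \frac{H\rho}{128}-\epsilon=3\epsilon.\qquad\square$$

*Proof of Theorem 1.* Draw $\sigma$ uniformly and let $T=\lceil K_0L/(128\rho^2)\rceil$. Fix one of the first $T$ laps. Let $\mathcal G$ consist of the learner's random seed and the history before that lap.

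Only the outcomes in part 4 have a law that depends on $\sigma$, and there is at most one such draw per lap. Its Kullback–Leibler divergence from the uniform law is at most its $\chi^2$ divergence, which is $\rho^2$. Comparing with the environment in which $\rho=0$, the chain rule gives $I(\sigma;\mathcal G)\le(T-1)\rho^2$.

Put $\mu_{z,i}=\mathbb E[\sigma_{z,i}\mid\mathcal G]$. Pinsker's inequality and the independence of the signs give
$$\tfrac12\sum_{z,i}\mathbb E\mu_{z,i}^2\le\sum_{z,i}I(\sigma_{z,i};\mathcal G)\le I(\sigma;\mathcal G)\le\frac{K_0L}{128}.$$
The ticket is uniform and independent of $(\sigma,\mathcal G)$. Together with $\mathcal G$, it determines $\hat\sigma$. By Cauchy–Schwarz,
$$\mathbb EX\le\frac1{K_0L}\sum_{z,i}\mathbb E|\mu_{z,i}|\le\frac18.$$

At each of the $Tn_0$ wait steps we therefore have $\mathbb E\bar X\le1/8$ and $\bar X\ge-1$. Markov's inequality gives $\Pr[\bar X>1/2]\le3/4$. By Lemma 1, the expected fraction of these steps that are mistakes is at least $1/4$. The fraction is then at least $1/8$ with probability at least $1/7$. This holds on average over $\sigma$, and hence for some fixed $\sigma$. Finally,
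$$Tn_0/8\ge2^{-28}K_0LH^3/\epsilon^2.\qquad\square$$

## Algorithm

Algorithm 1 changes RAM-Rmax by replacing its threshold on optimism with a bonus inversely proportional to the sample count. Kolter & Ng (2009) used a bonus of this shape for a Bayesian objective. Here its coefficient grows like $1/\epsilon$.

We scale values to $[0,1]$, writing $v^*=V^*/H$ and $\alpha=\epsilon/H$. For a function $F$ on poses, let $F_s(o)=F(so)$. We write $pf$ for the mean of $f$ under $p$. Set
$$d=K+\min\{Kq,H\},\qquad\beta=C_0\,d\,(\ln M)^3/\alpha,\qquad\iota=\ln\frac{KBH}{\epsilon\delta}.$$
Here $C_0$ is a large absolute constant, and $M$ is the least power of two with $M\ge e^\iota$ and $M\ge12H\beta/\alpha$. For $\epsilon\le1$ and $\delta\le1/2$ we have $\ln M=O(\iota)$.

> **Algorithm 1.** Repeat at every step:
>
> 1. For each pair $z$ that has been tried, let $N_z$ be the largest power of two exceeding neither $M$ nor its number of trials. Let $\hat p_z$ be the empirical distribution of its first $N_z$ outcomes, and let $b_z=\min\{1,\beta/N_z\}$.
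> 2. For each untried pair, let $N_z=0$ and $b_z=1$, and let $\hat p_z$ be concentrated on the identity.
> 3. Let $U$ be the fixed point of
> $$(\mathcal TF)(s)=\max_a\,\min\big\{1,\ (1-\gamma)r_z+\gamma\,\hat p_zF_s+b_z\big\},\qquad z=(\kappa(s),a).$$
> 4. Take an action attaining the maximum for $U$ at the current pose.

The operator $\mathcal T$ is a monotone $\gamma$-contraction on $[0,1]$-valued functions, so $U$ is well defined. We assume exact planning and make no claim about running time.

**Theorem 2** *Let $0<\epsilon\le1$ and $0<\delta\le1/2$. Consider any planar RAM with $k$ types, $m$ actions, $q$ headings and a floor cut by $B$ lines. With probability at least $1-\delta$, the number of $\epsilon$-mistakes of Algorithm 1 is*
$$O\big(K\,(K+\min\{Kq,H\})\,H^3\iota^5/\epsilon^2\big).$$

There are two difficulties. The estimates must hold at infinitely many poses, and $U$ depends on the same samples that are used to estimate its mean. We use the following published results.

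**Fact 1** (Bousquet, Klochkov, & Zhivotovskiy 2020). *Let $X_1,\dots,X_N$ be functions of independent variables $Z_1,\dots,Z_N$. Suppose that $\mathbb E[X_i\mid Z_i]=0$, that $\mathbb E[X_i\mid(Z_j)_{j\ne i}]=0$, and that changing one $Z_j$ with $j\ne i$ changes $X_i$ by at most $c$. Then for all $\xi\ge2$,*
$$\Big\|\sum_iX_i\Big\|_{L^\xi}\le12\sqrt2\,\xi Nc\lceil\log_2N\rceil.$$

**Fact 2** (Chazelle & Friedman 1990; Matoušek 1991). *Given a finite weighted family of hyperplanes in $\mathbb R^4$ and $0<\theta<1$, the space can be covered by $O(\theta^{-4})$ closed, possibly unbounded simplices such that the hyperplanes meeting the interior of any one of them carry at most a $\theta$ fraction of the weight.*

**Fact 3** (Finner 1992). *Let $Z_1,\dots,Z_N$ be independent. For finitely many $\nu$, let $Y_\nu\ge0$ be a bounded function of $(Z_i)_{i\in I_\nu}$. If $a_\nu\ge0$ and $\sum_{\nu:\,i\in I_\nu}a_\nu\le1$ for every $i$, then $\mathbb E\prod_\nu Y_\nu^{a_\nu}\le\prod_\nu(\mathbb EY_\nu)^{a_\nu}$.*

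### Comparing Two Poses

Let $F$ be either $v^*$, with model $(p_z)$, or $U$, with model $(\hat p_z)$. Put $h=\lceil H\ln M\rceil$, so that $\gamma^h\le1/M$.

As with the trajectory trees of Kearns, Mansour, & Ng (1999), we draw outcomes in advance. A *deck* for pair $z$ is a list of $h$ independent outcomes from its distribution in the model. Starting with $g$ equal to the identity, we repeatedly choose a pair, take the next unused outcome $o$ from a deck for that pair, and replace $g$ by $go$. Let $\mathcal W$ be the set of all $g$ obtainable in at most $h$ steps. We arrange the decks in one of two ways.

- If $Kq>H$, each pair has one deck. Counting sequences of pairs gives $|\mathcal W|\le(K+1)^h$.
- If $Kq\le H$, each pair has $q$ decks, and the current rotation part of $g$ selects the deck. The translation part of $g$ is then a sum over decks, each contributing its own rotation times the sum of its used displacements. The rotation part is the product of all used rotations. So $g$ is determined by how many outcomes have been taken from each deck, and $|\mathcal W|\le(h+1)^{Kq}$.

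Call the applicable bound $\Lambda$. Let $J$ be one more than the number of outcomes drawn for each pair, so $J=h+1$ or $J=qh+1$. In both cases,
$$\ln\Lambda=O(d\ln^2M),\qquad J=O(dH\ln M).\tag{1}$$

**Lemma 2** *For all poses $s$ and $s'$,*
$$|F(s)-F(s')|\le1/M+\Pr\big[\kappa(sg)\ne\kappa(s'g)\text{ for some }g\in\mathcal W\big].$$

*Proof.* Run two robots from $s$ and $s'$. Give both the action that is greedy for the first robot, and give both the same outcome, dealt from the decks. Their poses are always $sg$ and $s'g$ with $g\in\mathcal W$. While their types agree, they have the same reward, bonus and outcome distribution. The fixed-point equation for $F$ then gives
$$(F(sg)-F(s'g))^+\le\gamma\,\mathbb E_o\,(F(sgo)-F(s'go))^+.$$
Iterate until the types differ or $h$ steps have passed, and use $0\le F\le1$. Then exchange $s$ and $s'$. $\square$

### Reusing Samples

Let $\lambda=\alpha/2$ and $\psi(y)=y-\lambda y(1-y)$. This function maps $[0,1]$ to itself and is increasing, convex and $2$-Lipschitz there. It satisfies
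$$y-\lambda/4\le\psi(y)\le y,\qquad p\psi(f)=\psi(pf)+\lambda\operatorname{Var}_p(f).\tag{2}$$
The variance term will absorb the sampling error. Below, $C$ denotes absolute constants that do not depend on $C_0$.

**Lemma 3** *Let $Z=(Z_1,\dots,Z_N)$ be independent draws from $p$, with empirical distribution $\hat p$. Let $f=f^Z$ map outcomes to $[0,1]$, and suppose that changing one $Z_i$ changes $f$ by at most $H/N$ in supremum norm. For $\xi\ge2$, with probability at least $1-Ce^{-\xi}$,*
$$\psi(\hat pf)\le p\psi(f)+\frac{C\xi\ln(2N)}{\lambda N}.$$
*If $f$ does not depend on $Z$, the same holds with $p$ and $\hat p$ exchanged.*

*Proof.* Write $\varsigma^2=\operatorname{Var}_p(f)$. First let $f$ be fixed. The function $\psi(f)-\psi(pf)$ has mean $\lambda\varsigma^2$ by (2), variance at most $4\varsigma^2$, and modulus at most $1$. By Bernstein's inequality, with probability at least $1-e^{-\xi}$,
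$$\hat p\psi(f)-\psi(pf)\ge\lambda\varsigma^2-C\varsigma\sqrt{\xi/N}-C\xi/N\ge-C\xi/(\lambda N).$$
This proves the last claim.

For the first claim we center $f$, as in Klochkov & Zhivotovskiy (2021). Put $\bar f=\mathbb E_Zf^Z$ and $\tilde f=f-\bar f$. Each of the next three estimates fails with probability at most $2e^{-\xi}$.

(a) Let $\tilde f_i$ be the function obtained by averaging $\tilde f$ over the $i$th sample, and put $X_i=\tilde f_i(Z_i)-p\tilde f_i$. This has mean zero given the other samples, because $\tilde f_i$ does not depend on $Z_i$. It has mean zero given $Z_i$, because $\mathbb E\tilde f_i(o)=0$ for every $o$. Fact 1 therefore applies with $c=2H/N$. Also $|N(\hat p-p)\tilde f-\sum_iX_i|\le2H$. Markov's inequality for the $\xi$th moment gives
$$|(\hat p-p)\tilde f|\le CH\xi\ln(2N)/N.$$

(b) The Efron–Stein inequality gives $\mathbb E\|\tilde f\|_{L^2(p)}^2\le H^2/N$. This norm changes by at most $H/N$ when one sample changes. McDiarmid's inequality gives $\|\tilde f\|_{L^2(p)}\le2H\sqrt{\xi/N}$, and hence
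$$\sqrt{\operatorname{Var}_p(\bar f)}\le\varsigma+2H\sqrt{\xi/N}.$$

(c) Bernstein's inequality for the fixed function $\bar f$ gives
$$|(\hat p-p)\bar f|\le C\sqrt{\operatorname{Var}_p(\bar f)\,\xi/N}+C\xi/N.$$

Together these give $|(\hat p-p)f|\le C\varsigma\sqrt{\xi/N}+CH\xi\ln(2N)/N$. By (2),
$$\psi(\hat pf)-p\psi(f)\le2|(\hat p-p)f|-\lambda\varsigma^2\le\frac{C\xi}{\lambda N}+\frac{CH\xi\ln(2N)}N.$$
Since $\epsilon\le1$, we have $H\le1/\lambda$, and the claim follows. $\square$

Now imagine that the first $M$ outcomes of each pair are drawn before learning begins. These samples and the *profile* $(N_z)_z$ determine $U$. There are $(\log_2M+2)^K$ profiles. A union bound over doubling counts also appears in Zhang *et al.* (2024).

**Lemma 4** *With probability at least $1-\delta/2$, for every profile, pair $z$ and pose $s$,*
$$\psi(p_zv^*_s)\le\hat p_z\psi(v^*_s)+b_z,\tag{3}$$
$$\psi(\hat p_zU_s)\le p_z\psi(U_s)+b_z.\tag{4}$$

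*Proof.* Both inequalities are trivial if $b_z=1$. Fix a profile, a pair $z$ with $b_z<1$, and $F\in\{v^*,U\}$. Put $N=N_z$. Condition on the samples of the other pairs, and let $Z$ be the first $N$ samples of $z$. Put $\xi=C_1d\ln^2M$ for a large absolute constant $C_1$.

*Cells.* Consider two experiments. In the first, draw an outcome $o$ from $p_z$. In the second, draw it from $\hat p_z$. In each, also draw the decks for $F$, independently of $o$ given $Z$.

For $g\in\mathcal W$, the position of $sog$ is a linear function of $s=(x,u)\in\mathbb R^4$. Composing with the $B$ functions that define the floor gives at most $B\Lambda$ nonconstant affine functions on $\mathbb R^4$. Call a set *split* if one of these functions has nonconstant sign on it.

Weight each hyperplane by the probability that it is the zero set of one of these functions, averaged over $Z$ and summed over both experiments. Finitely many hyperplanes have positive weight, and the total weight is at most $2B\Lambda$. Apply Fact 2 with $\theta=e^{-\xi}/(2B\Lambda M)$.

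Let the *cells* be the relatively open faces of the resulting simplices, including their interiors. They cover $\mathbb R^4$ and do not depend on $Z$. By (1), there are at most $e^{5\xi}$ of them when $C_1$ is large. An affine function with no zero in the interior of a simplex has constant sign on each relatively open face. Hence, in either experiment, any given cell is split with probability at most $e^{-\xi}/M$.

*Splitting is unlikely given the sample.* Fix a cell and an experiment, and let $R(Z)$ be the probability of splitting given $Z$. We bound its tail as one does for read-$k$ families (Gavinsky *et al.* 2015).

Let $\nu$ record the random choices of the experiment, with each draw from $\hat p_z$ recorded as an index in $\{1,\dots,N\}$. Then $R(Z)=\sum_\nu\Pr[\nu]\,\mathbf 1_\nu(Z)$, where the splitting indicator $\mathbf 1_\nu$ depends only on the samples indexed by $\nu$. At most $J$ uniform indices are drawn, so each index occurs with probability at most $J/N$. Fact 3 with $a_\nu=\Pr[\nu]N/J$ gives
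$$\mathbb Ee^{\xi NR/J}\le\prod_\nu\big(1+e^\xi\,\mathbb E\mathbf 1_\nu\big)^{a_\nu}\le\exp\Big(\frac{e^\xi N}J\,\mathbb ER\Big)\le e.$$
Therefore $R(Z)\le6J/N$, except with probability $e^{1-6\xi}$.

When this holds for both experiments, apply Lemma 2 to $so$ and $s'o$ and average over $o$. For any two poses $s,s'$ in the cell, we obtain
$$p_z|F_s-F_{s'}|\le7J/N,\qquad\hat p_z|F_s-F_{s'}|\le7J/N.\tag{5}$$

*Representatives.* Fix one pose $s'$ in each cell that contains a pose. Changing one sample changes $\mathcal T$ by at most $1/N$ on $[0,1]$-valued functions, so it changes the fixed point $U$ by at most $H/N$. Lemma 3, with $6\xi$ in place of $\xi$, therefore applies to $U_{s'}$. Its last claim applies to $v^*_{s'}$.

By (5), replacing $s'$ by another pose in its cell changes each side of the resulting inequality by at most $14J/N$. By (1) and $H\le1/\alpha$, the total error is at most
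$$\frac{C\xi\ln M}{\lambda N}+\frac{28J}N\le\frac\beta N=b_z$$
once $C_0$ is large relative to $C_1$. Summed over profiles, pairs, choices of $F$ and cells, the failure probability is at most
$$CK(\log_2M+2)^Ke^{5\xi}e^{-6\xi}\le\delta/2$$
for large $C_1$. $\square$

### Counting Mistakes

*Proof of Theorem 2.* Fix a time $t$ and a history $\mathcal F_t$ for which (3) and (4) hold for the current profile. On the event of Lemma 4, this is true at all times. Let $U$ be the current fixed point and put $W=\psi(U)$.

*Near optimism.* Let $z$ be the pair of an optimal action at $s$. Convexity, (2) and (3) give
$$\psi(v^*(s))\le(1-\gamma)r_z+\gamma\,\hat p_z\psi(v^*_s)+b_z.$$
Thus $\psi(v^*)\le\mathcal T\psi(v^*)$. Iterating the monotone contraction $\mathcal T$ gives $\psi(v^*)\le U$. Two applications of (2) now yield
$$v^*\le W+\alpha/4.\tag{6}$$

*Accuracy.* Let $z$ be the pair of the greedy action at $s$. The properties of $\psi$, followed by (4), give
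$$W(s)\le(1-\gamma)r_z+\gamma\psi(\hat p_zU_s)+2b_z\le(1-\gamma)r_z+\gamma\,p_zW_s+3b_z.\tag{7}$$

Define a charge $c_j$ for each step $j$. It includes $3b_z$ for the pair $z$ used at that step, unless $N_z=M$. It includes a further $1$ if the step changes the profile. Let $Y_t=\sum_{j\ge t}\gamma^{j-t}c_j$.

Iterate (7) along the learner's trajectory, stopping just after the first change of profile. At that point bound $W$ by $1$, which the extra charge covers. The uncharged bonuses contribute at most $3H\beta/M\le\alpha/4$. Let $v_t$ be the learner's scaled expected return from time $t$. Since rewards are nonnegative,
$$W(s_t)\le v_t+\alpha/4+\mathbb E[Y_t\mid\mathcal F_t].$$
With (6), this shows that step $t$ can be a mistake only if $\mathbb E[Y_t\mid\mathcal F_t]>\alpha/2$. Call any step with this property *flagged*.

*Few steps are flagged.* A pair is used at most once with $N_z=0$, and at most $2^i$ times with $N_z=2^i<M$. It changes the profile at most $\log_2M+1$ times. On every trajectory, therefore,
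$$\sum_jc_j\le\Gamma:=K\big(4+(3\beta+1)\log_2M\big),\qquad\sum_tY_t\le H\Gamma.$$
From any stopping time onward, the conditional expected number of flagged steps is thus at most $2H\Gamma/\alpha$. By Markov's inequality, each further group of $\lceil4H\Gamma/\alpha\rceil$ flagged steps occurs with conditional probability at most $1/2$.

With probability at least $1-\delta/2$, the number of flagged steps is therefore
$$O\big(H\Gamma\ln(2/\delta)/\alpha\big)=O\big(KdH^3\iota^5/\epsilon^2\big).$$
A union bound with Lemma 4 completes the proof. $\square$

**Corollary 1** *Let $k\ge17$, $m\ge2$, $km\le H$, $0<\epsilon\le1/16$, $0<\delta<1/7$ and $B\ge k-1$. Over planar RAMs with $q$ headings and floors cut by $B$ lines, the minimax sample complexity of exploration is*
$$km\,\min\{kmq,H\}\,H^3/\epsilon^2,$$
*up to factors polynomial in $\ln(kmBH/(\epsilon\delta))$.*

*Proof.* Since $H\ge34$, we have $\epsilon\le H/512$, so both theorems apply. The condition $K\le H$ gives $d\le2\min\{Kq,H\}$. The classical estimate $\varphi(q)=\Omega(q/\ln\ln q)$ gives $\min\{K\varphi(q),H\}=\Omega(\min\{Kq,H\}/\ln\ln H)$. $\square$

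## Conclusion

On a known polygonal floor, relocatable rigid motions can be learned with a number of mistakes that stays bounded however finely the motions are described. In the range of Corollary 1, the role of the number of outcomes passes to $\min\{kmq,H\}$. This quantity reflects how much information the agent's choices can place in its pose within one horizon. Translations commute, so only the number of uses of each pair matters. Turning makes their order matter too.

The lower bound is a worst-case statement. It relies on exact poses, very small displacements and very long laps, and it does not address robots with smooth noise. The optimal rate for $km>H$ remains open, as does attaining the upper bound with efficient planning.
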